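# Linear Lower Bounds for Simulating a Firing-Correlation Gate by Threshold Circuits of Any Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass has shown that a single threshold gate which is sensitive to firing correlations computes boolean functions $F_{\mathcal C}$ that require many first-order threshold gates. We show that such a separation persists when the simulating gates may multiply their inputs. For fixed $k$, let $\mathcal C$ be any nonempty class of sets of $k$ neurons, and let $\nu$ be the largest number of pairwise disjoint sets in $\mathcal C$. Then $\Theta(\nu)$ threshold gates of order $k$ are necessary and sufficient to compute $F_{\mathcal C}$. The lower bound holds for feedforward circuits of any depth with arbitrary real weights.

In particular, for each fixed $k$ an explicit threshold gate of order $k+1$ with $n$ product terms requires $\Omega(n)$ threshold gates of order $k$, which is optimal. We also show that circuits with $n/2^{17k}$ threshold gates of order $k$ have exponentially small correlation with the generalized inner product of degree $k+1$. To our knowledge, the previous lower bounds for explicit functions and unrestricted depth stopped at $n/\log n$ for every $k\ge2$.

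The proofs rest on a new fact about real polynomials of bounded degree on the boolean cube. For any $s$ such polynomials, every set of density $2^{-s}$ has a subset of density $2^{-O(s)}$ on which each of them has a fixed order of magnitude. This bound depends neither on the coefficients nor on the number of variables.

## 1 Introduction

In the model of [Maass, 2000] a neuron responds both to the firing rates of its predecessors and to the firing correlations within sets of them. One such *complex gate* can detect whether some set $S$ from a given class $\mathcal C$ is active and correlated. This function $F_{\mathcal C}$ is expensive for standard neural nets. If no set in $\mathcal C$ contains another, then $|\mathcal C|/\log(|\mathcal C|+1)$ first-order threshold gates are needed (Theorem 3.1 of that article). As a consequence, a second-order gate with $n$ product terms can be worth $\Omega(n/\log n)$ first-order threshold gates (Corollary 3.2 there).

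A complex gate multiplies its inputs, whereas its competitors in these results only add them. One may therefore ask how much multiplication the competitors can be granted before the separation disappears. If the sets in $\mathcal C$ have size $k$, then one standard gate of order $k+1$ computes $F_{\mathcal C}$. We determine the cost at order $k$, for every such class $\mathcal C$, up to a factor that depends only on $k$.

The VC-dimension argument of [Maass, 2000], which goes back to [Koiran, 1996], does not answer this question. It relies on the fact that fixing some inputs of a first-order gate changes only its bias. Its conclusion is actually false for second-order gates (see Application 2 in section 4).

Two other methods apply to threshold circuits of unrestricted depth. For first-order gates, [Gröger, Turán, 1991] and [Roychowdhury et al., 1994] obtained linear lower bounds for the inner product modulo 2. They find a large rectangle on which all gates are constant, and they use for this that a weighted sum splits into two independent parts. For gates of order $k$, [Nisan, 1993] simulates each gate by a randomized protocol for $k+1$ parties and applies the lower bound of [Babai et al., 1992]. The cost of such a protocol was reduced to $O(\log n)$ bits, for fixed $k$, in [Viola, 2015]. It is also shown there that one gate can require $\Omega(\log n)$ bits. Thus gate-by-gate simulation does not lead beyond $n/\log n$. We are not aware of a better bound for any explicit function, even for second-order gates.

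We remove this logarithm for all fixed orders by treating the gates together. The logarithm is the price of learning the order of magnitude of a gate's argument, since once this is known the gate has a Fourier representation of bounded norm. We prove that on a dense set of inputs the orders of magnitude of all arguments can be fixed at a *constant* price per gate. This is the main new step. The other tools are known, and they are credited where they are used.

Section 2 defines the models, and section 3 proves the result on orders of magnitude. Section 4 contains the lower bounds for high-order threshold circuits. In section 5 we apply them to multilayer networks of complex gates. Section 6 gives conclusions.

## 2 Definition of the Models

Logarithms have base 2. We write $H$ for the Heaviside function, so $H(y)=1$ for $y\ge0$ and $H(y)=0$ otherwise. All networks are feedforward and have boolean inputs. Input neurons are not counted as gates.

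Following [Maass, 2000], a *complex threshold gate* $v$ with predecessor set $U$ has the firing rate

$$o(v)=H\Big(\sum_{u\in U}\alpha_{vu}\,o(u)+\sum_{\emptyset\neq S\subseteq U}\alpha_{vS}\,c(S)\prod_{u\in S}o(u)+\alpha_v\Big),\tag{2.1}$$

where $c(S)$ stands for the firing correlation of the set $S$. The correlation of a set $T$ of gates is

$$c(T)=H\Big(\sum_{u\in U}\alpha_{Tu}\,o(u)+\sum_{\emptyset\neq S\subseteq U}\alpha_{TS}\,c(S)\prod_{u\in S}o(u)+\alpha_T\Big),\tag{2.2}$$

where $U$ now consists of all predecessors of members of $T$. We need (2.2) only in section 5.

For a class $\mathcal C$ of nonempty subsets of $\{u_1,\dots,u_n\}$ let

$$F_{\mathcal C}=\bigvee_{S\in\mathcal C}\Big(x_S\cdot\prod_{u_i\in S}x_i\Big).$$

This is a function of the $n+|\mathcal C|$ bits $x_i$ and $x_S$. One complex threshold gate computes it from the inputs $o(u_i)=x_i$ and $c(S)=x_S$.

A *threshold gate of order $k$* applies $H$ to a real polynomial of degree at most $k$ in the network inputs and the outputs of earlier gates. The number of terms and the size of the coefficients are not restricted.

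Our lower bounds hold in a stronger model. A *decision tree of degree $k$* tests at each inner node whether $p(x)\ge0$, where $p$ is a real polynomial of degree at most $k$ that may depend on the node. A circuit with $s$ gates of order $k$ yields such a tree of depth $s$: evaluate the gates in topological order, and substitute the outputs that are already known.

By adding a small positive constant we can arrange that no tested polynomial vanishes on a boolean input. Hence in a tree of depth at most $s$ the inputs that reach a given leaf form a set

$$L=\{x:\ p_1(x)>0,\dots,p_s(x)>0\},\qquad \deg p_j\le k.\tag{2.3}$$

Short paths are padded with the constant polynomial 1. We identify a leaf with this set.

## 3 The Orders of Magnitude of Low-Degree Polynomials

Let $\Sigma$ be a finite set with $\lambda:=\log|\Sigma|\ge1$. We write $\mu$ for the uniform probability measure on any power of $\Sigma$. A function $p:\Sigma^n\to\mathbf R$ has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ coordinates. The *magnitude* of a real number $y$ is $\operatorname{mag}(y):=\lfloor\log|y|\rfloor$, with $\operatorname{mag}(0):=-\infty$.

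Already the linear form $\sum_i2^ix_i$ takes more than $n$ magnitudes on $\{0,1\}^n$. Fixing the magnitudes of $s$ polynomials by the pigeonhole principle therefore costs $n^{\Omega(s)}$ in density. The following theorem avoids any dependence on $n$.

**Theorem 3.1** *Let $k\ge0$ and $1\le s\le t$ be integers, and set $K_k:=(2^{12}\lambda)^k$. Let $p_1,\dots,p_s:\Sigma^n\to\mathbf R$ have degree at most $k$. Then every set $L\subseteq\Sigma^n$ with $\mu(L)\ge2^{-t}$ has a subset of measure at least $2^{-K_kt}$ on which the vector $(\operatorname{mag}p_1,\dots,\operatorname{mag}p_s)$ is constant.*

The proof uses two inequalities for correlated random points. We call $(X,Y)$ a *coupled pair* in $\Sigma^n$ if $X$ is uniform and, independently for each $i$, the coordinate $Y_i$ is a copy of $X_i$ with probability $1/2$ and a fresh uniform sample otherwise.

**Lemma 3.2** *For a coupled pair $(X,Y)$ and all $A,B\subseteq\Sigma^n$,*

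*(a) $\Pr[X\in A,\ Y\in B]\ge\mu(A)^2\mu(B)^2$,*

*(b) $\Pr[X\in A,\ Y\in A]\le\mu(A)^{1+1/(8\lambda)}$.*

**Proof:** Part (a) is a case of reverse hypercontractivity ([Borell, 1982], [Mossel et al., 2013]). We include a short proof. It suffices to show for $f,g\ge0$ that

$$E[f(X)^2g(Y)^2]\ge(Ef)^2(Eg)^2.$$

For $n=1$ we may assume $Ef=Eg=1$. Let $a,b$ be the standard deviations of $f,g$. Then

$$E[f^2g^2]\ge2E[fg]-1\ge1-2ab,\qquad E[f^2]\,E[g^2]=(1+a^2)(1+b^2)\ge1+2ab.$$

The left side of the desired inequality is the average of these two quantities, so it is at least 1. For larger $n$, apply the case $n=1$ in the last coordinate. Then apply the induction hypothesis to the averages of $f$ and $g$ over that coordinate.

For (b), let $T_\rho$ be the operator that keeps each coordinate with probability $\rho$ and resamples it otherwise. The General Hypercontractivity Theorem ([O'Donnell, 2014], chapter 10) states that

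$$\|T_\rho f\|_2\le\|f\|_{q/(q-1)}\quad\text{whenever } q>2\text{ and }0\le\rho\le(q-1)^{-1/2}\,|\Sigma|^{-(1/2-1/q)}.$$

Put $\eta=1/(8\lambda)$ and $q=2/(1-\eta)$. The value $\rho=1/\sqrt2$ is admissible, because $\frac{1-\eta}{1+\eta}|\Sigma|^{-\eta}\ge\frac79\cdot2^{-1/8}>\frac12$. Therefore

$$\Pr[X,Y\in A]=\|T_\rho1_A\|_2^2\le\mu(A)^{2-2/q}=\mu(A)^{1+\eta}.\qquad\blacksquare$$

The idea for Theorem 3.1 is the following. If the magnitudes are widely spread, we find large sets $A$ and $B$ such that many of the $p_j$ are much larger on $A$ than on $B$. For $x\in A$ and $y\in B$ the magnitude of $p_j(x)$ can then be read off from $p_j(x)-p_j(y)$. This difference has lower degree in the coordinates that $x$ and $y$ share, which permits an induction.

**Proof of Theorem 3.1:** We use induction on $k$, for all $n\ge0$ and all $s,t$ at once. For $k=0$ the functions are constant and we take $L$ itself.

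Let $k\ge1$. Put $K:=K_{k-1}$ and $R:=2000\lambda K$, so that $2R+1\le K_k$. Write $a_j(x):=\operatorname{mag}p_j(x)$. For $J\subseteq\{1,\dots,s\}$ write $a_J:=(a_j)_{j\in J}$. Assume for a contradiction that every subset of $L$ on which all $a_j$ are constant has measure less than $2^{-(2R+1)t}$.

*Step 1: We assign weights to the indices $j$.* Let $\Pr_L$ denote the uniform distribution on $L$. For $x\in L$ set

$$\pi_j(x):=\Pr\nolimits_L\big[a_j=a_j(x)\ \big|\ a_1=a_1(x),\dots,a_{j-1}=a_{j-1}(x)\big].$$

By our assumption $\prod_j\pi_j(x)<2^{-2Rt}$. Hence

$$\sum_j\Big\lfloor\frac{\log(1/\pi_j(x))}{R}\Big\rfloor\ge2t-s\ge t.$$

So for each $x\in L$ there are integers $w_1,\dots,w_s\ge0$ with sum $t$ such that $\pi_j(x)\le2^{-Rw_j}$ for all $j$. There are at most $\binom{t+s-1}{s-1}\le4^t$ such vectors. One vector $w$ therefore serves all points of a set $L'\subseteq L$ with $\mu(L')\ge8^{-t}$.

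Write $w(J):=\sum_{j\in J}w_j$. We claim that for every $J$ and every vector $b=(b_j)_{j\in J}$,

$$\mu\{x\in L':\ a_J(x)=b\}\le2^{-Rw(J)}.\tag{3.1}$$

Indeed, for $j\in J$ consider the event "$a_j=b_j$ and $\pi_j\le2^{-Rw_j}$". It is determined by $a_1,\dots,a_j$. Given any values of $a_1,\dots,a_{j-1}$, its probability under $\Pr_L$ is at most $2^{-Rw_j}$. The set in (3.1) lies in the intersection of these events, and $\mu\le\Pr_L$ on subsets of $L$. This proves (3.1).

*Step 2: We separate the magnitudes.* Say that a set $A$ *controls* the index $j$ against a set $B$ if

- $a_j$ is constant on $A$, or
- $|p_j(x)|>2|p_j(y)|$ for all $x\in A$ and $y\in B$.

This property is preserved when $A$ and $B$ shrink. We start with $A=B=L'$ and treat $j=1,\dots,s$ in turn, halving at medians as in the rectangle argument for first-order gates.

Let $m_A$ and $m_B$ be medians of $a_j$ on the current sets $A$ and $B$, chosen among the values of $a_j$. Suppose that $m_A\ge m_B$; the other case is symmetric. Replace $B$ by $B\cap\{a_j\le m_B\}$. If $m_A$ is finite, replace $A$ by the largest of its three subsets on which $a_j=m_A$, $a_j=m_A+1$, and $a_j\ge m_A+2$. If $m_A=-\infty$, then $p_j$ vanishes on the new set $B$. In this case replace $A$ by the larger of its two subsets on which $p_j=0$ and $p_j\ne0$.

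Now $A$ controls $j$ against $B$, and each set has kept at least a sixth of its measure. At the end we have

$$\mu(A),\ \mu(B)\ \ge\ 6^{-s}8^{-t}\ \ge\ \beta:=2^{-6t},$$

and every index is controlled by one set against the other. After exchanging the names $A$ and $B$ if necessary, the set $J$ of indices that $A$ controls against $B$ satisfies $w(J)\ge t/2$.

Let $(X,X')$ be a coupled pair, and set

$$Q:=\Pr\big[X\in A,\ X'\in A,\ a_J(X)=a_J(X')\big].$$

Partition $A$ into the sets $A_b:=A\cap\{a_J=b\}$. Lemma 3.2(b) and (3.1) give

$$Q\le\sum_b\mu(A_b)^{1+1/(8\lambda)}\le\big(2^{-Rt/2}\big)^{1/(8\lambda)}=2^{-125Kt}.\tag{3.2}$$

*Step 3: We lower the degree.* Choose a uniformly random set $I$ of coordinates. Then choose independent uniform assignments $U,V$ to $I$ and $W,W'$ to its complement. Both $((U,W),(V,W))$ and $((U,W),(U,W'))$ are coupled pairs. For $Z=(I,U,V)$ define

$$L_Z:=\{W:\ (U,W)\in A\text{ and }(V,W)\in B\}.$$

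By Lemma 3.2(a) we have $E\,\mu(L_Z)\ge\beta^4$. Call $Z$ *good* if $\mu(L_Z)\ge\beta^5=2^{-30t}$. Then $Z$ is good with probability at least $\beta^4-\beta^5\ge\beta^5$.

Fix a good $Z$ and put

$$q_j(W):=p_j(U,W)-p_j(V,W).$$

Summands of $p_j$ that involve no coordinate in $I$ cancel. Every other summand involves at most $k-1$ coordinates of $W$. Thus $q_j$ has degree at most $k-1$. The induction hypothesis, with $30t$ in place of $t$, gives a subset of $L_Z$ of measure at least $\beta^{5K}$ on which all $\operatorname{mag}q_j$ are constant.

Let $j\in J$. Either $a_j$ is constant on $A$, or for all $W\in L_Z$ we have

$$\tfrac12|p_j(U,W)|<|q_j(W)|<\tfrac32|p_j(U,W)|.$$

In both cases $a_j(U,W)$ takes at most three values on the subset just found. Hence $a_J(U,W)$ is constant on a set $G_Z\subseteq L_Z$ with

$$\mu(G_Z)\ge3^{-s}\beta^{5K}\ge\beta^{5K+1}.$$

If $Z$ is good and $W,W'\in G_Z$, then $X=(U,W)$ and $X'=(U,W')$ satisfy the event that defines $Q$. Therefore

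$$Q\ge\beta^5\cdot\beta^{10K+2}\ge\beta^{17K}=2^{-102Kt}.$$

This contradicts (3.2). ∎

The next lemma explains why magnitudes matter. It is a standard use of a dyadic partition of unity.

**Lemma 3.3** *Let $L$ have the form (2.3), and let $G\subseteq L$ be a set on which $(\operatorname{mag}p_1,\dots,\operatorname{mag}p_s)$ takes at most $N$ values. Let $x$ be a random input with any distribution, and let $\chi$ be a $\pm1$-valued random variable on the same probability space. Assume that*

$$|E[\chi\,e^{\mathrm iP(x)}]|\le\delta\quad\text{for all real polynomials $P$ of degree at most $k$}.$$

*Then there is a function $g$ with $1_G\le g\le1_L$ and $|E[\chi\,g(x)]|\le3^sN\delta$.*

**Proof:** The function $\Delta(y)=\max(0,1-|y|)$ is the Fourier transform of the probability density $(1-\cos\xi)/(\pi\xi^2)$. Hence

$$\tau(y):=\Delta(2y-2)+\tfrac12\Delta(2y-3)$$

is an integral of the functions $e^{\mathrm i\xi y}$ against a complex measure of total variation at most $3/2$. The function $\tau$ is nonnegative, vanishes outside $(\frac12,2)$, and satisfies $\tau(y)+\tau(y/2)=1$ on $[1,2]$. Thus $\sum_{b\in\mathbf Z}\tau(2^{-b}y)$ equals 1 for $y>0$ and 0 otherwise. For $y>0$ only $b=\operatorname{mag}y$ and $b=\operatorname{mag}y+1$ can contribute.

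For $b\in\mathbf Z^s$ let $g_b:=\prod_j\tau(2^{-b_j}p_j)$. Then $\sum_bg_b=1_L$. Each $g_b$ is an integral of functions $e^{\mathrm iP}$, with $P$ in the linear span of the $p_j$, against a measure of total variation at most $(3/2)^s$. So $|E[\chi g_b]|\le(3/2)^s\delta$.

Let $g$ be the sum of those $g_b$ that do not vanish identically on $G$. There are at most $2^sN$ of them, and $g$ has the required properties. ∎

## 4 The Cost of Simulating a Complex Threshold Gate by High-Order Gates

**Theorem 4.1** *For every $k\ge1$ there is a constant $\gamma_k>0$ with the following property. If $\mathcal C$ contains $\nu$ pairwise disjoint sets of size at least $k$, then every decision tree of degree $k$ for $F_{\mathcal C}$ has depth at least $\gamma_k\nu$. Hence every circuit of threshold gates of order $k$ for $F_{\mathcal C}$ has at least $\gamma_k\nu$ gates.*

*Conversely, assume that all sets in $\mathcal C$ have size at most $k$, and let $\nu$ be the largest number of pairwise disjoint sets of size $k$ in $\mathcal C$. Then $k\nu+1$ threshold gates of order $k$ suffice to compute $F_{\mathcal C}$.*

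**Proof:** We begin with the upper bound. The union of a largest family of disjoint $k$-sets in $\mathcal C$ has $k\nu$ elements and meets every $k$-set in $\mathcal C$. For each $u_i$ in this union take the gate

$$g_i:=H\Big(\sum_{S\in\mathcal C,\ u_i\in S}x_S\prod_{u_j\in S\setminus\{u_i\}}x_j\ -\ |\mathcal C|\,(1-x_i)-\frac12\Big).$$

It has order $k$, and it computes the disjunction of those terms of $F_{\mathcal C}$ that contain $x_i$. Each remaining term has degree at most $k$. One further gate of order $k$ compares the sum of the $g_i$ and the remaining terms with $1/2$.

For the lower bound we need the Cauchy–Schwarz estimate of [Babai et al., 1992], in the following form. Let $\xi=(\xi_0,\dots,\xi_k)$ consist of independent random variables. Assume that each input bit is a function of just one of them, and let $\chi(\xi)\in\{-1,1\}$. Take two independent copies $\xi^0,\xi^1$ of $\xi$, and write $\xi^\omega=(\xi_0^{\omega_0},\dots,\xi_k^{\omega_k})$ for $\omega\in\{0,1\}^{k+1}$. Then for every real polynomial $P$ of degree at most $k$ in the input bits,

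$$\big|E[\chi\,e^{\mathrm iP}]\big|^{2^{k+1}}\le E\prod_{\omega}\chi(\xi^\omega).\tag{4.1}$$

To see this, put $f=\chi e^{\mathrm iP}$ and apply the Cauchy–Schwarz inequality once for each $\xi_h$. This bounds the left side by the expectation of $\prod_\omega f(\xi^\omega)$, where the factors with odd $|\omega|$ are conjugated. Every monomial of $P$ misses one of the $k+1$ variables $\xi_h$. Hence $\sum_\omega(-1)^{|\omega|}P(\xi^\omega)=0$, and the exponentials cancel.

Now let a tree of degree $k$ and depth $s$ compute $F_{\mathcal C}$. We may assume $\nu\ge1$, so that $s\ge1$. Put

$$M:=k\cdot4^{2^{k+1}},\qquad n:=\lfloor\nu/M^k\rfloor,$$

and assume first that $n\ge1$. Keep $nM^k$ of the disjoint sets, and set $x_S=0$ for all other $S$. In each kept set fix all but $k$ of the variables $x_i$ to 1, and fix the variables outside the kept sets arbitrarily. After renaming, the tree computes

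$$F=\bigvee_{r=1}^n\ \bigvee_{u\in\{1,\dots,M\}^k}\ \prod_{h=0}^kx_{h,r,u}$$

on distinct variables $x_{h,r,u}$.

We compare $F$ with the parity of its $n$ blocks. This device is taken from [Rao, Yehudayoff, 2015], who build on [Sherstov, 2016]. Within a block we use a selection pattern of the kind employed in [Lee, Shraibman, 2009] and [Chattopadhyay, Ada, 2008].

For each $r$ choose independently and uniformly a function $z_r:\{1,\dots,M\}^k\to\{0,1\}$ and a point $y_r\in\{1,\dots,M\}^k$. Set $x_{0,r,u}=z_r(u)$. For $h\ge1$ set $x_{h,r,u}=1$ if and only if $u_h=y_{r,h}$. On these inputs

$$F=\bigvee_rz_r(y_r).$$

Define $\chi:=(-1)^{\sum_rz_r(y_r)}$. Note that $\chi=1$ whenever $F=0$.

Apply (4.1) with $\xi_0=(z_r)_r$ and $\xi_h=(y_{r,h})_r$. Its right side is the $n$-th power of

$$E_{y^0,y^1}\Big(E_z\prod_{\omega\in\{0,1\}^k}(-1)^{z(y^\omega)}\Big)^2.$$

If $y^0$ and $y^1$ differ in every coordinate, then the points $y^\omega$ are distinct and the inner expectation is 0. So this expression is at most $k/M$. By the choice of $M$,

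$$|E[\chi\,e^{\mathrm iP}]|\le4^{-n}\quad\text{for all $P$ of degree at most $k$}.\tag{4.2}$$

The event $F=0$ has probability $2^{-n}$. Conditioned on it, the sequence $(z_r,y_r)_r$ is uniform on $\Sigma^n$, where

$$\Sigma:=\{(z,y):\ z(y)=0\}.$$

The size of $\Sigma$ depends only on $k$. Every input bit depends on one coordinate of $\Sigma^n$, so the polynomials of the tree have degree at most $k$ in the sense of section 3. Let $K=K_k$ be the constant of Theorem 3.1 for this alphabet.

Some leaf $L$ with label 0 has conditional probability at least $2^{-s}$. By Theorem 3.1 with $t=s$, it has a subset $G$ of conditional probability at least $2^{-Ks}$ on which its $s$ polynomials have constant magnitudes. Let $g$ be the function that Lemma 3.3 provides for $N=1$ and $\delta=4^{-n}$. Since $\chi=1$ whenever $x\in L$, we get

$$2^{-n}\,2^{-Ks}\le\Pr[x\in G]\le E[g]=E[\chi g]\le3^s\,4^{-n}.$$

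Hence $s\ge n/(K+2)$. This proves the claim with $\gamma_k:=1/(2M^k(K+2))$. If $n=0$, then $\gamma_k\nu<1\le s$ and the claim holds as well. ∎

**Application 1.** The motion detector in [Maass, 2000] receives input from a grid of $n$ neurons. Its class $\mathcal C$ contains all vertical runs of $k$ neurons, where $k$ is at most the height of the grid. At least $n/(2k)$ of these runs are pairwise disjoint. For fixed $k$, a threshold circuit for this task therefore needs $\Omega(n)$ gates, even if every gate may form arbitrary weighted sums of products of $k$ signals.

**Application 2.** The attention task in the same article has $\mathcal C=\{\{u_0,u_i\}:1\le i\le n\}$, and it requires $\Omega(n/\log n)$ first-order threshold gates. Here $k=2$ and $\nu=1$, so three second-order gates suffice. Thus two tasks that receive the same lower bound from the VC-dimension argument behave very differently once multiplication is allowed.

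**Application 3.** Consider nets of depth at most $D$ with $s$ first-order gates and a rounded output. Assume that the activation functions are piecewise polynomial, of degree at most $d$ and with at most $b$ breakpoints, where $b,d\ge1$. Two tests per breakpoint locate the argument of a gate. Once this has been done for a gate and all gates before it, its output is a polynomial of degree at most $d^D$ in the inputs. So the net yields a decision tree of degree $d^D$ and depth at most $2bs+1$.

If $\mathcal C$ consists of pairwise disjoint sets of size $k=d^D$, it follows that $F_{\mathcal C}$ needs at least $\gamma_k|\mathcal C|/(3b)$ such gates. For piecewise linear activations we have $k=1$, and the depth is irrelevant. In this case the bound improves the bound $\Omega(n/\log n)$ for ReLU nets from [Vardi et al., 2021].

We turn to the comparison of standard gates of consecutive orders. For fixed $d$ there are $2^{\Theta(m^{d+1})}$ threshold functions of order $d$ in $m$ variables (see [Baldi, Vershynin, 2019]). Counting therefore shows that *some* gate of order $k+1$ needs $\Omega(m)$ gates of order $k$. But that gate is not explicit, and it may have $\Theta(m^{k+1})$ product terms. Theorem 4.1 gives an explicit gate whose cost is proportional to its number of product terms.

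**Corollary 4.2** *Fix $k\ge1$. The function*

$$D_{k,n}:=\bigvee_{r=1}^n\ \prod_{h=0}^kx_{h,r}$$

*is computed by one threshold gate of order $k+1$ with $n$ product terms. The smallest circuit of threshold gates of order $k$ for it has $\Theta(n)$ gates.*

**Proof:** $D_{k,n}$ is the function $F_{\mathcal C}$ for a class of $n$ disjoint $k$-sets. Apply Theorem 4.1. ∎

No larger gap is possible, since any threshold gate with $n$ product terms can be replaced by $n+1$ first-order gates.

The constant $\gamma_k$ in our proof is doubly exponentially small in $k$. If the disjunction is replaced by parity or by a suitable threshold, the loss is only singly exponential. For parity we also obtain a lower bound for approximate computation. Let

$$\sigma(x):=\sum_{r=1}^n\prod_{h=0}^kx_{h,r}.$$

The function $\sigma\bmod2$ is known as the generalized inner product.

**Theorem 4.3** *Let $k,n\ge1$ and $s:=\lfloor n/2^{17k}\rfloor$.*

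*(a) A decision tree of degree $k$ and depth at most $s$ agrees with $\sigma\bmod2$ on at most a fraction $\frac12+2^{-s}$ of all inputs. The same holds for circuits with at most $s$ threshold gates of order $k$.*

*(b) If $n\ge2^{24k}$, then there is an integer $\theta$ such that the single gate $H(\sigma-\theta)$ of order $k+1$ requires at least $n/2^{18k}$ threshold gates of order $k$.*

**Proof:** We may assume $s\ge1$. Use the uniform distribution on inputs, and put $\chi=(-1)^\sigma$ and $K=2^{12k}$. Apply (4.1) with $\xi_h=(x_{h,r})_r$. The contribution of the $r$-th term to $\sum_\omega\sigma(\xi^\omega)$ is $\prod_h(x^0_{h,r}+x^1_{h,r})$, which is odd with probability $2^{-k-1}$. Hence for all $P$ of degree at most $k$,

$$|E[\chi e^{\mathrm iP}]|\le(1-2^{-k})^{n/2^{k+1}}\le2^{-n/2^{2k+1}}\le2^{-4Ks}.$$

Let $L$ be a leaf of a tree of degree $k$ and depth at most $s$. Partition $L$ according to the magnitudes of its $s$ polynomials. Let $G$ be the union of the parts of measure at least $2^{-2Ks}$. There are at most $2^{2Ks}$ such parts. Theorem 3.1 with $\Sigma=\{0,1\}$ and $t=2s$ shows that $\mu(L\setminus G)<2^{-2s}$. Lemma 3.3 now yields

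$$|E[\chi1_L]|\le2^{-2s}+3^s\,2^{2Ks}\,2^{-4Ks}\le2^{1-2s}.$$

Since there are at most $2^s$ leaves,

$$\sum_L|E[\chi1_L]|\le2^{1-s}.\tag{4.3}$$

This proves (a).

For (b), choose $\theta_0$ with $\Pr[\sigma=\theta_0]\ge1/(n+1)$. Suppose that $H(\sigma-\theta_0)$ and $H(\sigma-\theta_0-1)$ both have circuits with at most $s/2$ gates of order $k$. Then $\{\sigma=\theta_0\}$ is a union of leaves of a tree of depth at most $s$. Since $\chi$ is constant on this set, (4.3) gives $n+1\ge2^{s-1}$. This is impossible, because $s\ge n^{7/24}-1$ and $n\ge2^{24}$. So one of the two functions needs at least $(s+1)/2\ge n/2^{18k}$ gates. ∎

## 5 Multilayer Computations with Correlations of Bounded Order

Theorem 4.1 of [Maass, 2000] shows that networks of complex gates are extremely powerful if they may use the correlations of arbitrarily large sets. We now bound the size of these sets. A network given by (2.1) and (2.2) has *correlation order $k$* if $\alpha_{vS}=\alpha_{TS}=0$ whenever $|S|>k$.

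In this section the input is given by firing rates alone. We fix $c(S)=1$ for every set $S$ that contains an input neuron. (In the probabilistic interpretation of [Maass, 2000], the value 1 corresponds to independent firing. The lower bound below holds for any other constants as well.) The correlations of sets of gates are computed by (2.2), and they do not count towards the size of the network.

**Theorem 5.1** *Fix $k\ge1$. Under these conventions $D_{k,n}$ is computed by one complex threshold gate of correlation order $k+1$. The smallest network of complex threshold gates of correlation order $k$ for $D_{k,n}$ has $\Theta(n^{1/k})$ gates.*

**Proof:** For the first claim give weight 1 to the $n$ sets of input neurons that form the terms of $D_{k,n}$, and use the bias $-1/2$.

Consider a network of correlation order $k$ with $m$ gates. Apart from the inputs, only the rates $o(v)$ and the correlations $c(T)$ of sets of at most $k$ gates can affect its output. There are at most $(k+1)m^k$ such variables. Fix a topological order of the gates, and sort these variables by $v$, respectively by the last member of $T$. Then each variable depends only on the inputs and on earlier variables.

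After the earlier variables are substituted, the argument of $H$ in (2.1) or (2.2) has degree at most $k$ in the inputs. We obtain a decision tree of degree $k$ and depth at most $(k+1)m^k$. Theorem 4.1 gives $(k+1)m^k\ge\gamma_kn$.

For the upper bound take $m=k\lceil n^{1/k}\rceil$ hidden gates, so that $\binom mk\ge n$. Connect each of them to all input neurons. Give it zero weights and zero bias, so that its rate is always 1. Choose distinct $k$-sets $T_1,\dots,T_n$ of hidden gates, and choose the parameters in (2.2) so that

$$c(T_r)=H\Big(\sum_{h=0}^kx_{h,r}-(k+1)\Big).$$

An output gate with weight 1 for each $T_r$ and bias $-1/2$ then computes $D_{k,n}$. ∎

## 6 Conclusions

For a class $\mathcal C$ of $k$-sets, the separation between a complex threshold gate and standard threshold circuits can persist up to gates of order $k$, and it disappears at order $k+1$. For fixed $k$ its size at order $k$ is determined by the number of disjoint sets in $\mathcal C$. The gap between standard threshold gates of any two fixed consecutive orders is as large as it can be, up to a constant factor.

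We have not determined the best dependence on $k$. Our method also needs a bound on the degree of the polynomials that a network compares with its thresholds. Some restriction on the gates is necessary in Theorem 4.3, since nets of unbounded depth with the logistic sigmoid compute the inner product modulo 2 with $O(\sqrt{n\log n})$ gates [Li et al., 2026].

Theorem 3.1 concerns dense sets of inputs. We leave open its worst-case analogue: do $o(n)$ polynomials of a fixed degree $k\ge2$ always take only $2^{o(n)}$ different vectors of magnitudes on all of $\{0,1\}^n$?
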